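# Recolouring the root of a random tree colouring. How many vertices must change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a uniformly random proper $k$-colouring of the infinite $d$-ary tree whose root has colour $c$. We want to turn it into a uniformly random colouring whose root has another colour $q$. Non-reconstruction means that this can be done by changing finitely many vertices. We ask how many.

We answer this for every non-reconstructible model with $k\le d<(k-1)^2$. Let $D$ be the number of changed vertices and let $\alpha=2\ln(k-1)/\ln d-1$. For a random variable $Z\ge1$, some coupling makes $D$ stochastically at most a constant times $Z$ if and only if $E[\min(Z,t)]=\Omega(t^{1-\alpha})$. This produces two different exponents:

- there is one coupling with $\Pr[D>t]=O(t^{-\alpha})$ for all $t$, and every coupling has $E[D^\alpha]=\infty$;
- if the coupling may depend on $t$, the least possible value of $\Pr[D>t]$ is $\Theta(t^{-\alpha/(1-\alpha)})$.

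The results extend to every non-reconstructible reversible broadcasting model whose second eigenvalue, in absolute value, is $\lambda\in(1/d,1/\sqrt d)$. There $\alpha=-\ln(d\lambda^2)/\ln d$, and the two root spins must be distinguished by a corresponding eigenvector.

## 1 Introduction

The reconstruction problem asks whether the spins far from the root of a tree remember the spin at the root. For random $k$-colourings of the $d$-ary tree the threshold is at $k\sim d/\ln d$ [1, 10, 12].

Efthymiou [2] proposed to read non-reconstruction as a statement about a mapping. The mapping receives a random colouring, alters the colour of the root, and repairs the rest so that the output is again random. The obvious repair swaps two colours along a Kempe chain. When $k\le d$ this chain is infinite with positive probability, although finite repairs continue to exist.

In this work we study the *size* of such a repair. We find all stochastic upper bounds on it that can be achieved, up to a constant factor. The size is necessarily heavy tailed, and no coupling is best at all scales.

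### 1.1 The model and the recolouring problem

Let $T$ be the infinite $d$-ary tree with root $r$, where $d\ge2$. Let $L_h$ be its $h$-th level and let $T_h=L_0\cup\dots\cup L_h$. Let $M$ be an irreducible reversible stochastic matrix on $[k]$, with stationary distribution $\pi$. Write $\lambda$ for the largest absolute value of an eigenvalue of $M$ other than $1$.

In the broadcasting process, the children of a vertex with spin $a$ receive independent spins from the row $M_{a,\cdot}$. Let $\mu_a$ be the law of the process when the root has spin $a$, and let $\mu=\sum_a\pi_a\mu_a$. The model is *non-reconstructible* if, for all $a,a'$, the total variation distance between the projections of $\mu_a$ and $\mu_{a'}$ on $L_h$ tends to zero. Throughout the paper we assume that

$$\text{the model is non-reconstructible, and }\quad 1/d<\lambda<1/\sqrt d. \tag{H}$$

The colouring model has $M_{a,a'}=1/(k-1)$ for $a\ne a'$. Thus $\lambda=1/(k-1)$, and the inequalities in (H) read $k\le d<(k-1)^2$. By [1, 12], (H) holds for $(1+\varepsilon)d/\ln d\le k\le d$, for fixed $\varepsilon>0$ and large $d$.

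**Definition 1.** For a coupling $(X,Y)$, let $D$ be the number of vertices $v$ with $X(v)\ne Y(v)$, and let $D_h$ be the number of these in $L_h$. Two spins $c,q$ are *separated* if some right eigenvector of $M$ with eigenvalue $\lambda$ or $-\lambda$ takes different values at $c$ and $q$.

Every model has a separated pair. In the colouring model any two distinct colours are separated. We set

$$m=d\lambda>1,\qquad \gamma=\sqrt d\,\lambda<1,\qquad \alpha=\frac{\ln(1/\gamma)}{\ln\sqrt d},\qquad \beta=\frac{\ln(1/\gamma)}{\ln m}.$$

Then $0<\alpha<1$ and $\beta=\alpha/(1-\alpha)$.

**Theorem 1 (Main result).** *Assume (H) and let $c,q$ be separated. For a random variable $Z$ with values in $[1,\infty)$, the following are equivalent.*

*(a) For some constant $C$ there is a coupling of $\mu_c$ and $\mu_q$ in which $D$ is stochastically dominated by $CZ$.*

*(b) For some $\varepsilon>0$ we have $E[\min(Z,t)]\ge\varepsilon t^{1-\alpha}$ for all $t\ge1$.*

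*Each of $C,\varepsilon$ can be chosen to depend only on the other and on $d,M$.*

**Corollary 1.** *Assume (H) and let $c,q$ be separated.*

1. *There is a coupling of $\mu_c$ and $\mu_q$ with $\Pr[D>t]=O(t^{-\alpha})$. Every coupling has $\limsup_{t\to\infty}t^\alpha\Pr[D>t]>0$ and $E[D^\alpha]=\infty$.*
2. *For $t\ge1$, the infimum of $\Pr[D>t]$ over all couplings is $\Theta(t^{-\beta})$.*

For colourings the second statement has a purely combinatorial form.

**Corollary 2.** *Consider a colouring model satisfying (H), and colours $c\ne q$. There is $\delta>0$ such that the following holds uniformly in $h$ and in $1\le t\le\frac\delta2\big(\frac d{k-1}\big)^h$. Among all bijections from the colourings of $T_h$ with root $c$ to those with root $q$, the least possible fraction of colourings that are changed at more than $t$ vertices is $\Theta(t^{-\beta})$.*

**Remark 1.** For $k\sim(1+\varepsilon)d/\ln d$ the two exponents are far apart:
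$$\alpha=1-(2+o(1))\frac{\ln\ln d}{\ln d},\qquad \beta=(1+o(1))\frac{\ln d}{2\ln\ln d}.$$

**Remark 2.** By the Kesten–Stigum bound [7], non-reconstruction already forces $\lambda\le1/\sqrt d$. We do not treat $\lambda=1/\sqrt d$ or $\lambda\le1/d$. We make no claim that our couplings can be computed efficiently.

**Notation.** Constants $C$, and those implicit in asymptotic notation, may depend on $d$ and $M$. The value of $C$ may change from line to line. We write $|x|$ for the maximum norm of $x\in\mathbb R^k$ and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Expectations of functions of a single configuration are under $\mu$, unless stated otherwise. Distances between configurations are Hamming distances.

### 1.2 Further motivation: earlier couplings, rearrangements and sampling

Under non-reconstruction, Goldstein's maximal coupling [5] makes $D$ finite. It controls the depth of the disagreements. Counting every vertex above that depth gives only the exponent $\alpha/2$, even with the sharp decay rate of Lemma 1 below.

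Proposition 1 of [2] asserts that, for $k=(3+\varepsilon)d/\ln d$, a certain coupling makes $E[D_h]$ decay exponentially. This cannot hold. For $v\in L_h$ we have $\Pr[X(v)=c]-\Pr[Y(v)=c]=(-1/(k-1))^h$, so every coupling has $E[D_h]\ge(d/(k-1))^h$. One step that fails is Lemma 9 there: a symmetric random walk started at $1$ and stopped at a bounded time has mean exactly $1$. We take the point of view of [2], but use none of its estimates.

Semerjian [10] studied *minimal rearrangements*, that is, the fewest changes that alter one variable and keep all constraints satisfied. There the output may have any distribution. Here it must have exactly the right one.

Repairs that respect the distribution matter for sampling. Galanis and Zhang [4] sample colourings of $G(n,d/n)$ for large $d$ and $k\ge d/\ln d$. Galanis, Štefankovič and Zhang [3] treat a wide class of non-reconstructible spin systems on random regular graphs. These algorithms resample whole neighbourhoods and remove the resulting bias with weights. To our knowledge, the optimal size of an exact repair has not been determined before.

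Several of our tools are known. Lemma 1 rests on the usual linearisation of the tree recursion [6, 12]; related higher moment bounds appear in [4]. Coupling from the root downwards under a fixed boundary is standard, see e.g. [8]. Shriver [11] proved concentration of Lipschitz functions for broadcasting models in terms of the contraction coefficient of $M$. In Section 4 we need a variance bound that involves only $\lambda$ and holds under a random boundary. Our interpolation of densities is a discrete form of an idea of Moser [9].

### 1.3 A basic description of the coupling

Changing the root shifts the spin counts on $L_h$ by about $m^h$, while these counts fluctuate by about $d^{h/2}$. So a coupling has to make about $m^h$ changes on $L_h$ on average, and making more than $d^{h/2}$ at once is wasteful. This is the source of condition (b).

The coupling may pay $m^h$ always, or pay $d^{h/2}$ with probability $m^h/d^{h/2}=\gamma^h$, or do something in between. Using the second option at every level gives the exponent $\alpha$. Using the first until a budget $t$ runs out gives $\beta$.

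The main work is to realise the first option. We show that, under a typical boundary condition on $L_h$, the root can be changed with $O(m^h)$ changes except with super-exponentially small probability. A plain top-down coupling does not give this, since its size has a random factor that is created near the root.

To remove this factor, we cut the disagreements on an early level into batches of bounded size. Each batch can be repaired at a concentrated cost. The configurations between batches may be illegal near the root, but non-reconstruction makes them almost indistinguishable further down.

We then apply this basic move in small doses. The doses are chosen according to $Z$, and a growing part of the probability space is never touched again.

## 2 Coupling

### 2.1 Preliminaries

A sequence indexed by $h$ is *negligible* if it is $O(e^{-Kh})$ for every $K$. A *boundary* is a configuration $\sigma$ on $L_h$ of positive $\mu$-probability. A property holds for *typical* $\sigma$ if it fails with negligible $\mu$-probability. Since $\mu_a\le\mu/\pi_a$, it then also fails with negligible $\mu_a$-probability.

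Let $\mathcal F_h$ be generated by the spins on the levels $h,h+1,\dots$. Put
$$g_h^a=\mu(X(r)=a\mid\mathcal F_h)/\pi_a,\qquad u_h=(g_h^a-1)_{a\in[k]}.$$
Then $g_h^a$ is a bounded function of $X(L_h)$, and it is the density of $\mu_a$ with respect to $\mu$ on $\mathcal F_h$.

A spin $a$ is *compatible* with $\sigma$ if $g_h^a(\sigma)>0$. We write $\mu^\sigma$ for the law on $T_{h-1}$ of $\mu$ conditional on $X(L_h)=\sigma$. For compatible $a$ we define $\mu_a^\sigma$ in the same way.

**Lemma 1.** *For every $p\ge1$ we have $\big\||u_h|\big\|_p\le C_p\gamma^h$. In particular, $|u_h(\sigma)|\le\gamma^{h/2}$ for typical $\sigma$.*

For the proof see Section 5.1. The basic move is provided by the following proposition, which we prove in Section 3.

**Proposition 1.** *There are a constant $C$ and a negligible sequence $\varepsilon_h$ such that the following holds for typical $\sigma$ on $L_h$. All spins are compatible with $\sigma$, and for all $a,a'$ there is a coupling of $\mu_a^\sigma$ and $\mu_{a'}^\sigma$ with $\Pr[D>Cm^h]\le\varepsilon_h$.*

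We also need a pointwise consequence of condition (b). Let
$$G(t)=\Pr[Z>t],\qquad I(t)=E[\min(Z,t)]=\int_0^tG(x)\,dx.$$

**Lemma 2.** *Let $Z$ take values in $[1,\infty]$ and satisfy (b). With $\varepsilon'=(\varepsilon/2)^{1+\beta}$, we have $G(t)\ge\varepsilon' I(t)^{-\beta}\ge\varepsilon't^{-\beta}$ for all $t\ge1$.*

**Proof.** Take $s=(2I(t)/\varepsilon)^{1+\beta}$, which is at least $1$. Since $(1+\beta)(1-\alpha)=1$, condition (b) gives $2I(t)\le I(s)\le I(t)+sG(t)$. Hence $G(t)\ge I(t)/s$. Finally, $I(t)\le t$. $\square$

### 2.2 The coupling

Fix $Z$ as in Theorem 1, satisfying (b), and write $g_h=g_h^c$. We first couple $\mu_c$ with $\mu$.

The measures $\mu_c$ and $g_h\mu$ agree on $\mathcal F_h$. Their conditional laws on $T_{h-1}$ are $\mu_c^\sigma$ and $\mu^\sigma$, and the latter is a mixture of the $\mu_a^\sigma$. So Proposition 1 gives a coupling of $\mu_c$ and $g_h\mu$; for atypical $\sigma$ we couple the conditional laws arbitrarily.

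Glue the couplings for $h-1$ and $h$ along $\mu_c$. We obtain a coupling $\Pi_h$ of $g_{h-1}\mu$ and $g_h\mu$ such that

$$D\le d^h\ \text{ always},\qquad \Pi_h(D>C_1m^h)\le\varepsilon_h, \tag{1}$$

for a constant $C_1$ and a new negligible sequence $\varepsilon_h$.

Let $H$ be a large integer, depending only on $\varepsilon,d,M$. The construction has three phases.

---

**Phase 1: the schedule.** Set $t_0=1$, $s_0=0$ and $h(0)=H+1$. For $i=0,1,\dots$ do the following, where $h=h(i)$.

1. Put $p_i=G(t_i)/8$, $\ \tau_i=\min(p_i,1-s_i)$ and $t_{i+1}=t_i+m^{h-H}$.
2. Put $\rho_i=(1-s_i)g_{h-1}+s_ig_h$.
3. If $s_i+\tau_i<1$, set $h(i+1)=h$ and $s_{i+1}=s_i+\tau_i$. Otherwise set $h(i+1)=h+1$ and $s_{i+1}=0$.

---

The steps $i$ with $h(i)=h$ form *stage* $h$. In both cases of item 3 we have $\rho_{i+1}=\rho_i-\tau_ig_{h-1}+\tau_ig_h$.

---

**Phase 2: the moves.** Take $X\sim\mu_c$. Resample $T_{H-1}$ from $\mu^{X(L_H)}$ and call the result $X_0$. Take $U_0$ uniform in $[0,\rho_0(X_0)]$. At step $i$, let $h=h(i)$ and $f_i=\rho_i-\tau_ig_{h-1}\ge0$.

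1. If $U_i\le f_i(X_i)$, set $(X_{i+1},U_{i+1})=(X_i,U_i)$.
2. Otherwise *jump*. Draw $X_{i+1}$ from $\Pi_h$, conditional on the first coordinate being $X_i$. Then draw $U_{i+1}$ uniformly from $[f_i(X_{i+1}),\rho_{i+1}(X_{i+1})]$.

---

**Proposition 2.** *Almost surely the sequence $X_i$ is eventually constant, and its limit $X_\infty$ has law $\mu$. There is $C=C(\varepsilon,d,M)$ such that, for all $t\ge1$, the distance between $X$ and $X_\infty$ exceeds $Ct$ with probability at most $G(t)/2$.*

**Proof.** *The distribution at each step.* We claim that $(X_i,U_i)$ has the law $\mu\otimes\mathrm{Leb}$ restricted to $\{(x,y):0\le y\le\rho_i(x)\}$. This is true for $i=0$. At step $i$ the mass below $f_i$ stays in place. The remaining mass projects to $\tau_ig_{h-1}\mu$ and is sent to $\tau_ig_h\mu$. It therefore fills exactly the region between $f_i$ and $\rho_{i+1}$, which proves the claim.

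*The length of the stages.* Within a stage the $p_i$ sum to at most $9/8$. Also $I(t_{i+1})-I(t_i)\le8p_im^{h(i)-H}$. Summing over the stages gives $I(t_i)\le C_2m^{h(i)-H}$, where $C_2=1+9m/(m-1)$. Since $m^{-\beta}=\gamma$, Lemma 2 yields
$$p_i\ge\tfrac18\varepsilon'C_2^{-\beta}\gamma^{h(i)-H}.$$

Let $\underline g_h=\inf_{s\ge h-1}g_s$. By Lemma 1,
$$E[\underline g_h]\ge1-\sum_{s\ge h-1}E|u_s|\ge1-C_3\gamma^h$$
for some $C_3\ge1$. Choose $H$ so large that $p_i\ge C_3\gamma^{h(i)}$ for all $i$. Then stage $h$ has at most $2\gamma^{-h}$ steps, and so $h(i)\to\infty$. Also $t_i\to\infty$, and so $p_i\to0$.

*Stopping.* The functions $\phi_i=(1-p_i)\underline g_{h(i)}$ are non-decreasing in $i$. With $h=h(i)$,
$$f_i=(1-s_i-\tau_i)g_{h-1}+s_ig_h\ge(1-\tau_i)\underline g_h\ge\phi_i.$$
So once $U_i\le\phi_i(X_i)$, no further jump occurs. This event has probability $E[\phi_i]\ge(1-p_i)^2$. Hence

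$$\Pr[\text{there is a jump at some step }i'\ge i]\le2p_i=G(t_i)/4. \tag{2}$$

Thus $X_\infty$ exists. Its law is $\mu$ because $\|\rho_i-1\|_1\to0$.

*The number of changes.* Fix $t\ge1$ and let $i$ be the first index with $t_i\ge t$. Every stage contains a step, so $t_j\ge m^{h(j)-1-H}$ for all $j$. It follows that $t_{j+1}\le(1+m)t_j$, and hence $t_i\le(1+m)t$.

Put $\theta=d/\gamma$ and $H'=H+\lfloor\log_\theta t\rfloor$. By (1), the initial resampling and all stages up to $H'$ change at most $d^H+\sum_{h\le H'}2\theta^h\le C\theta^Ht$ vertices.

Call a jump in stage $h$ *long* if it changes more than $C_1m^h$ vertices. The $\tau_j$ of a stage sum to $1$, so stage $h$ contains a long jump with probability at most $\varepsilon_h\le C\theta^{-\beta h}$. The probability of a long jump after stage $H'$ is therefore at most $C\theta^{-\beta H}t^{-\beta}$. By Lemma 2, this is at most $G(t)/4$ if $H$ is large enough, independently of $t$.

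The jumps before step $i$ that are not long change at most
$$\sum_{j<i}C_1m^{h(j)}=C_1m^H(t_i-1)\le C_1m^H(1+m)t$$
vertices. Together with (2), this proves the proposition. $\square$

---

**Phase 3: gluing.** Carry out Phases 1 and 2 for $q$ as well, obtaining a pair $(Y,Y_\infty)$. Glue the two pairs so that $X_\infty=Y_\infty$, and output $(X,Y)$.

---

The matching lower bound is the following. For its proof see Section 5.3.

**Proposition 3.** *Let $c,q$ be separated. There is $\delta\in(0,1]$ such that, for all $h\ge0$, every coupling of the projections of $\mu_c$ and $\mu_q$ on $L_h$ satisfies $E[\min(D_h,d^{h/2})]\ge\delta m^h$.*

**Proof of Theorem 1.** Assume (b). By Proposition 2, the output of Phase 3 has $\Pr[D>2Ct]\le G(t)$ for $t\ge1$. For $t<1$ we have $G(t)=1$. This gives (a).

For the converse, note that $m^h=(d^{h/2})^{1-\alpha}$. Apply Proposition 3 with the $h$ for which $d^{h/2}\le t<d^{(h+1)/2}$. It shows that every coupling satisfies

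$$E[\min(D,t)]\ge(\delta/m)\,t^{1-\alpha}\qquad\text{for all }t\ge1. \tag{3}$$

If (a) holds we may assume $C\ge1$. Then $E[\min(D,t)]\le C\,E[\min(Z,t)]$, and (b) follows. $\square$

## 3 Proof of Proposition 1

For distributions $\nu,\nu'$ on a finite set of configurations, let $W(\nu,\nu')$ be the least expected distance in a coupling. Let $A^t$ be the set of configurations within distance $t$ of a set $A$. We use three standard facts.

- **Kantorovich duality.** $W(\nu,\nu')$ is the maximum of $E_\nu F-E_{\nu'}F$ over 1-Lipschitz functions $F$.
- **Strassen's theorem [13].** A coupling with $\Pr[D>t]\le\kappa$ exists if and only if $\nu(A)\le\nu'(A^t)+\kappa$ for all $A$.
- **Chernoff's bound.** Let $S$ be a sum of independent variables with values in $[0,B]$, and let $E[S]\le x$. Then $\Pr[S>2x]\le e^{-x/(3B)}$.

Let $K_h$ be the maximum of $W$ between the projections of $\mu_a$ and $\mu_{a'}$ on $T_h$, over all $a,a'$. Let $\Delta_h(\sigma)$ be the maximum of $W(\mu_a^\sigma,\mu_{a'}^\sigma)$ over compatible $a,a'$. Always $\Delta_h\le d^h$.

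**Proposition 4.** *There is $C$ such that $K_h\le Cm^h$ for all $h$, and $\Delta_h(\sigma)\le Cm^h$ for typical $\sigma$.*

For the proof see Section 4.

Given $\sigma$ on $L_h$, a vertex $v\in L_{h-s}$ has *height* $s$. Let $\sigma_v$ be the part of $\sigma$ below $v$, and write $u_v=u_s(\sigma_v)$ and $\Delta_v=\Delta_s(\sigma_v)$. Call $v$ *calm* if $|u_v|\le\gamma^{s/2}$. Every spin is compatible with $\sigma_v$ at a calm vertex of positive height. Under $\mu$, the configuration on the subtree of $v$ again has law $\mu$.

Fix an integer $N$ such that
$$m^N\ge d^2\qquad\text{and}\qquad\gamma^{N/2}\le d^{-3}.$$

**Lemma 3.** *For all $a,a'$ and $b\ge1$ there are numbers $e_z\in[0,1]$, $z\in T_b$, with $\sum_ze_z\le K_b+C$ and with the following property. Suppose that, under $\sigma$, all vertices of $L_b$ are calm and have height at least $Nb$. Then the projections of $\mu_a^\sigma$ and $\mu_{a'}^\sigma$ on $T_b$ have a coupling in which each $z$ disagrees with probability at most $e_z$.*

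Note that the $e_z$ do not depend on $\sigma$. For the proof see Section 5.2.

We may assume that $h$ is large. Put
$$b=\lfloor\eta h\rfloor,\qquad n=Nb,\qquad j=(N+1)n,$$
where the constant $\eta>0$ is so small that $d^j\le m^{h/2}$. In particular $j\le h/4$.

For $w\in L_n$, let $B_w$ be the event that $|u_{j-n}|>d^{-3n}$, where $u_{j-n}$ is evaluated on the descendants of $w$ in $L_j$. By Lemma 1 and the choice of $N$, the quantity $\kappa_h=\sum_{w\in L_n}\mu(B_w)$ is negligible. Call $\sigma$ *good* if the following hold.

- **(A)** Every vertex $v$ of height $s\ge n$ is calm and has $\Delta_v\le Cm^s$, with $C$ as in Proposition 4.
- **(B)** $\sum_{w\in L_n}\mu^{\sigma_w}(B_w)\le\sqrt{\kappa_h}$.

A typical $\sigma$ is good. For (A), use Lemma 1, Proposition 4 and a union bound, noting that $n$ is linear in $h$. For (B), use Markov's inequality. From now on we fix a good $\sigma$.

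For **any** $x\in[k]^{L_n}$, give the subtrees of the vertices $w\in L_n$ independent configurations with laws $\mu_{x(w)}^{\sigma_w}$. Let $\nu_x$ be the resulting law on $L_j\cup\dots\cup L_{h-1}$. We do not require $x$ to extend to a legal configuration of $T_n$.

**Lemma 4.** *There are $t=O(m^h)$ and a negligible $\kappa$, not depending on the good boundary $\sigma$, such that for every set $A$:*

1. *if $x$ and $y$ are at distance at most $m^n$, then $\nu_x(A)\le\nu_y(A^t)+\kappa$;*
2. *for all $x$ and $y$, $\ \nu_x(A)\le2\nu_y(A)+\kappa$.*

The proof appears in Section 3.1.

Let $P,Q$ be the projections of $\mu_a^\sigma,\mu_{a'}^\sigma$ on $L_j\cup\dots\cup L_{h-1}$. Apply Lemma 3 with depth $n$, together with Proposition 4. We get a coupling $(x,y)$ of the spins on $L_n$ with expected distance $O(m^n)$. Moreover $P=E[\nu_x]$ and $Q=E[\nu_y]$.

Join $x$ to $y$ by a shortest chain in $[k]^{L_n}$ whose links have length at most $\lfloor m^n\rfloor$. The expected number of links is bounded by a constant integer $R$. Since $Q$ is a mixture of the measures $\nu_y$, Lemma 4 gives, for each link $(x',y')$,
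$$\nu_{x'}(A)-\nu_{y'}(A)\le\nu_{y'}(A^t\setminus A)+\kappa\le2Q(A^t\setminus A)+2\kappa.$$
Summing along the chain and averaging gives the first inequality below. The second follows by averaging part 2 of Lemma 4. For every $A$,

$$P(A)-Q(A)\le2R\,Q(A^t\setminus A)+2R\kappa,\qquad Q(A)\le2P(A)+\kappa. \tag{4}$$

Now fix $A$. Let $J=4R$, $A_i=A^{it}$ and $z=Q(A_J\setminus A)$. Some $i<J$ has $Q(A_{i+1}\setminus A_i)\le z/J$. Applying (4) to $A_i$ and to $A_i\setminus A$, we get
$$
\begin{aligned}
P(A)-Q(A_J)&=\big(P(A_i)-Q(A_i)\big)-P(A_i\setminus A)-Q(A_J\setminus A_i)\\
&\le\frac z2+2R\kappa-\frac{Q(A_i\setminus A)-\kappa}2-Q(A_J\setminus A_i)\\
&\le(2R+1)\kappa.
\end{aligned}
$$

By Strassen's theorem, $P$ and $Q$ have a coupling at distance at most $Jt$, except with probability $(2R+1)\kappa$. Complete both configurations on $T_{j-1}$ according to their conditional laws. This adds at most $d^j\le m^h$ disagreements. The proposition follows. $\square$

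### 3.1 Proof of Lemma 4

*Part 1.* We couple downwards from level $n$. Below a vertex where the spins agree, we use the identity coupling. Let $n'$ be the largest level of the form $n+ib$ such that $h-n'\ge n$. Then $h-n'<n+b\le j$.

For $l=n,n+b,\dots,n'-b$ in turn, apply Lemma 3 with depth $b$, independently below each disagreeing vertex of $L_l$. Its hypothesis holds by (A).

Suppose that $L_l$ has at most $z$ disagreements, where $z\ge m^n$. The number of disagreements on the levels $l,\dots,l+b$ is then a sum of independent variables in $[0,d^{b+1}]$. Its mean is at most $Cm^bz$, with $C\ge1$. By Chernoff's bound it exceeds $2Cm^bz$ with probability at most
$$\exp\big(-m^n/(3d^{b+1})\big)\le\exp(-d^{b-1}/3),$$
which is negligible.

There are at most $2/\eta$ such rounds, so the factors $2C$ accumulate only to a constant. Except with negligible probability, the levels $n,\dots,n'$ therefore contain $O(m^{n'})$ disagreements.

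Below the disagreeing vertices $w\in L_{n'}$, use independent couplings that attain $W$. Each has mean cost at most $\Delta_w\le Cm^{h-n'}$, and cost at most $d^j\le m^{h/2}$. By Chernoff's bound their total is $O(m^h)$, except with negligible probability. This proves part 1.

*Part 2.* Let $\omega$ be a configuration on $L_j\cup\dots\cup L_{h-1}$ with $\nu_x(\omega)>0$ for which no $B_w$ occurs. Let $\omega_w$ be its restriction to the descendants of $w$ in $L_j$. By the Markov property,
$$\frac{\nu_x(\omega)}{\nu_y(\omega)}=\prod_{w\in L_n}\frac{g_{j-n}^{x(w)}(\omega_w)}{g_{j-n}^{y(w)}(\omega_w)}\cdot\frac{g_{h-n}^{y(w)}(\sigma_w)}{g_{h-n}^{x(w)}(\sigma_w)}.$$
Each of the $4d^n$ terms is within $d^{-3n}$ of $1$, so the ratio is at most $2$ for large $h$.

Each $w\in L_n$ is calm, so $\mu_{x(w)}^{\sigma_w}\le C\mu^{\sigma_w}$. By (B), $\nu_x\big(\bigcup_wB_w\big)\le C\sqrt{\kappa_h}$, which is negligible. The lemma follows. $\square$

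## 4 Proof of Proposition 4

Cheap couplings bound the variance of Lipschitz functions. By duality and Lemma 1, small variance in turn gives cheap couplings. We play these two bounds against each other.

We use the following observation twice. If $1\le V_0\le V_1\le\cdots$ are finite and $V_h-V_{h-1}\le C\gamma^hV_h$, then $V_h$ is bounded. Indeed, $V_h\le V_{h-1}/(1-C\gamma^h)$ for large $h$.

**From couplings to variance.** Let $F$ be 1-Lipschitz and condition on $\mathcal F_s$. Reveal the spins of $T_{s-1}$ in breadth-first order. When $v$ is reached, its subtree is conditionally independent of the other unrevealed spins. So the possible conditional means of $F$, after $X(v)$ is revealed, differ by at most $\Delta_v$. Here $\Delta_v$ refers to the boundary $X(L_s)$. Martingale increments are orthogonal, so

$$\operatorname{Var}(F\mid\mathcal F_s)\le S_s:=\sum_{v\in T_{s-1}}\Delta_v^2\le d^{3s}. \tag{5}$$

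**From variance to couplings.** Let $\chi_s=E[|u_{s-1}|^2\mid\mathcal F_s]^{1/2}$. These variables are uniformly bounded. By Lemma 1 and Jensen's inequality, $\|\chi_s\|_p\le C_p\gamma^s$ for $p\ge2$.

Since $g_s^a=E[g_{s-1}^a\mid\mathcal F_s]$, we have $E[F(g_{s-1}^a-g_s^a)\mid\mathcal F_s]=\operatorname{Cov}(F,g_{s-1}^a\mid\mathcal F_s)$. The Cauchy–Schwarz inequality and (5) give

$$\big|E[F(g_0^a-g_h^a)\mid\mathcal F_h]\big|\le\sum_{s=1}^hE\big[\sqrt{S_s}\,\chi_s\mid\mathcal F_h\big]. \tag{6}$$

For $F$ defined on $T_{h-1}$, the left side at $\sigma$ equals $g_h^a(\sigma)\,|E_{\mu_a^\sigma}F-E_{\mu^\sigma}F|$. For typical $\sigma$ all the $g_h^a(\sigma)$ are at least $1/2$. For the other $\sigma$ we use $\Delta_h\le d^h$. By Kantorovich duality and the triangle inequality,

$$\|\Delta_h\|_p\le C_p+4\sum_{s=1}^h\big\|\sqrt{S_s}\,\chi_s\big\|_p. \tag{7}$$

**Moments of $\Delta_h$.** Fix $p\ge2$ and let $V_h=1+\sum_{s=1}^hd^{-s}\|\Delta_s\|_p^2$. Minkowski's inequality gives $\|\sqrt{S_s}\|_p\le(d^sV_s)^{1/2}$.

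The event $\chi_s>\gamma^{s/2}$ has negligible probability. On it we use the crude bound in (5). Thus
$$\big\|\sqrt{S_s}\,\chi_s\big\|_p\le(\gamma d)^{s/2}\sqrt{V_s}+C_p.$$
As $\gamma d>1$, inequality (7) yields $\|\Delta_h\|_p^2\le C_p(\gamma d)^hV_h$. In other words, $V_h-V_{h-1}\le C_p\gamma^hV_h$, and so $V_h$ is bounded.

Hence $\|\sqrt{S_s}\|_p\le C_pd^{s/2}$ for every $p\ge2$. Hölder's inequality and (7) now give the sharp bounds

$$\big\|\sqrt{S_s}\,\chi_s\big\|_p\le\big\|\sqrt{S_s}\big\|_{2p}\|\chi_s\|_{2p}\le C_pm^s,\qquad\|\Delta_h\|_p\le C_pm^h. \tag{8}$$

**The bound on $K_h$.** Let $F$ be 1-Lipschitz on $T_h$, and let $V_h'=\sum_{s=0}^hd^{-s}K_s^2$. Note that $V_0'=1$. The argument for (5), with no boundary condition, gives $\operatorname{Var}F\le d^hV_h'$. By (6), (8) and Lemma 1,
$$E_{\mu_a}F-E_\mu F=E[F(g_0^a-g_h^a)]+\operatorname{Cov}(F,g_h^a)\le Cm^h+C\gamma^h(d^hV_h')^{1/2}.$$
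Therefore $K_h\le Cm^h\sqrt{V_h'}$, which gives $V_h'-V_{h-1}'\le C\gamma^{2h}V_h'$. So $V_h'$ is bounded and $K_h\le Cm^h$.

**Typical boundaries.** Take $b=\lfloor h/(N+1)\rfloor$. By Lemma 1, (8) and Markov's inequality, for typical $\sigma$ every $w\in L_b$ is calm and has $\Delta_w\le m^{h-b/2}$. Couple the spins on $T_b$ by Lemma 3, and continue optimally below $L_b$. For such $\sigma$ we get
$$W(\mu_a^\sigma,\mu_{a'}^\sigma)\le Cm^b+\sum_{w\in L_b}e_w\min(\Delta_w,m^{h-b/2}).$$

Now view the last sum as a function of $\sigma=X(L_h)$, where $X\sim\mu$. Conditional on $X(L_b)$, its terms are independent and lie in $[0,m^{h-b/2}]$. By (8) and the inequalities $\mu_{a''}\le\mu/\pi_{a''}$, its conditional mean is at most $Cm^{h-b}\sum_we_w\le C'm^h$.

By Chernoff's bound the sum exceeds $2C'm^h$ with probability at most $\exp(-C'm^{b/2}/3)$, which is negligible. A union bound over $a,a'$ completes the proof. $\square$

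## 5 Rest of the proofs

### 5.1 Proof of Lemma 1

Let $|\cdot|_\pi$ be the norm of $\ell^2(\pi)$. The vectors $u_h$ are uniformly bounded, have mean zero, and satisfy $\pi\cdot u_h=0$. By reversibility, $|Mu_h|_\pi\le\lambda|u_h|_\pi$. Fix an even $p$ and put $y_h=E|u_h|_\pi^p$. Non-reconstruction gives $y_h\to0$.

Let $\xi_1,\dots,\xi_d$ be independent copies of $u_h$, and define
$$\Phi^a=\prod_{i=1}^d\big(1+(M\xi_i)^a\big),\qquad\zeta=\pi\cdot\Phi.$$
The law of $X(L_{h+1})$ has density $\zeta$ with respect to $d$ independent copies of $X(L_h)$. Under $\mu_a$ the density is $\Phi^a$. Hence $y_{h+1}=E[\zeta|u|_\pi^p]$, where $u$ is the bounded vector with $\zeta u=\Phi-\zeta\mathbf 1$. We take $u=0$ if $\zeta=0$.

Write $\Lambda=\sum_iM\xi_i$, $\ \Sigma_1=\sum_i|\xi_i|_\pi$ and $\Sigma_2=\sum_{i<i'}|\xi_i|_\pi|\xi_{i'}|_\pi$. Then $\Phi=\mathbf 1+\Lambda+O(\Sigma_2)$. Since $\pi\cdot\Lambda=0$, we have $\zeta=1+O(\Sigma_2)$. As $u$ is bounded, it follows that $u=\Lambda+O(\Sigma_2)$. Therefore
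$$\zeta|u|_\pi^p=|\Lambda|_\pi^p+O_p(\Sigma_2\Sigma_1^{p-1}).$$
Each monomial of $\Sigma_2\Sigma_1^{p-1}$ has degree $p+1$ and no exponent above $p$. By independence and Jensen's inequality, its expectation is at most $y_h^{1+1/p}$.

Expand $|\Lambda|_\pi^p=\langle\Lambda,\Lambda\rangle_\pi^{p/2}$. Terms in which some index occurs exactly once have mean zero. Terms with a single index contribute at most $d\lambda^py_h$. Other terms exist only for $p\ge4$, and in them each index occurs at most $p-2$ times.

For $p=2$ we obtain $y_{h+1}\le\gamma^2y_h(1+C\sqrt{y_h})$. As $y_h\to0$, the sequence decays geometrically. So $\prod_h(1+C\sqrt{y_h})$ converges, and $y_h\le C\gamma^{2h}$.

For $p\ge4$, the bound for $p-2$ gives
$$y_{h+1}\le(d\lambda^p+o(1))\,y_h+C_p\gamma^{ph}.$$
Since $d\lambda^p<\gamma^p$, we get $y_h\le C_p\gamma^{ph}$. This proves the moment bound for all even $p$, and hence for all $p$. The last assertion follows from Markov's inequality. $\square$

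### 5.2 Proof of Lemma 3

The projection of $\mu_a^\sigma$ on $T_b$ is that of $\mu_a$, reweighted in proportion to $\prod_{w\in L_b}(1+u_w^{X(w)})$. Here $|u_w|\le\gamma^{Nb/2}\le d^{-3b}$, so the weight is $1+O(d^{-2b})$. The two projections are thus at total variation distance $O(d^{-2b})$. The same is true for $a'$.

Fix a coupling of $\mu_a$ and $\mu_{a'}$ on $T_b$ with expected distance at most $K_b$. Let $e_z'$ be the probability that $z$ disagrees in it. Glue a maximal coupling to each side, and take $e_z=\min(1,e_z'+Cd^{-2b})$. The lemma follows because $|T_b|\le d^{b+1}$. $\square$

### 5.3 Proof of Proposition 3

Let $\psi$ be a real eigenvector that separates $c$ and $q$, and put $S=d^{-h/2}\sum_{v\in L_h}\psi(X(v))$.

If the last common ancestor of $v,w\in L_h$ is $s$ levels above them, then $E[\psi(X(v))\psi(X(w))]=\lambda^{2s}|\psi|_\pi^2$. Hence $E[S^2]\le|\psi|_\pi^2\sum_s(d\lambda^2)^s\le C$. With $f=g_h^c-g_h^q$ and $\delta_0=|\psi(c)-\psi(q)|$, we have
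$$|E[Sf]|=|E_{\mu_c}S-E_{\mu_q}S|=\delta_0\gamma^h.$$

Let $\tilde S=\max(-B,\min(S,B))$. Then $|S-\tilde S|\le B^{-1/2}|S|^{3/2}$. By Hölder's inequality and Lemma 1,
$$E|(S-\tilde S)f|\le B^{-1/2}E[S^2]^{3/4}\|f\|_4\le CB^{-1/2}\gamma^h.$$
Fix the constant $B$ so that this is at most $\delta_0\gamma^h/2$. The function $\tilde S$ is bounded, and its Lipschitz constant is $O(d^{-h/2})$. So in any coupling
$$\tfrac12\delta_0\gamma^h\le E|\tilde S(X)-\tilde S(Y)|\le Cd^{-h/2}E[\min(D_h,d^{h/2})].$$
Since $\gamma\sqrt d=m$, the proposition follows. $\square$

### 5.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $\Pr[Z_0>x]=x^{-\alpha}$ for $x\ge1$. Then $Z_0$ satisfies (b) with $\varepsilon=1$, which gives the coupling in part 1.

If some coupling had $t^\alpha\Pr[D>t]\to0$, then $E[\min(D,t)]=o(t^{1-\alpha})$, contradicting (3). This also rules out $E[D^\alpha]<\infty$.

The lower bound in part 2 follows from (3) and Lemma 2, applied to $D$. For the upper bound, take $s\ge1$. Let $Z=s$ if $Z_0\le s^{1+\beta}$, and let $Z=Z_0$ otherwise.

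- For $1\le x\le s^{1+\beta}$ we have $\min(Z,x)\ge\min(s,x)\ge x^{1-\alpha}$.
- For larger $x$ we have $E[\min(Z,x)]\ge x\Pr[Z_0>x]=x^{1-\alpha}$.

So (b) holds with $\varepsilon=1$. Theorem 1 gives a coupling with $\Pr[D>Cs]\le\Pr[Z>s]=s^{-\beta}$, where $C$ does not depend on $s$. Take $s=t/C$. The case $t<C$ is trivial. $\square$

**Proof of Corollary 2.** On $T_h$, the measures $\mu_c$ and $\mu_q$ are uniform on two sets of equal size. By Birkhoff's theorem, every coupling of them is a mixture of bijections. Restricting the coupling of Corollary 1(2) to $T_h$ therefore gives the upper bound.

Conversely, every bijection defines a coupling. Take $\delta$ from Proposition 3, and let $l$ be the least integer with $\delta m^l\ge2t$. Then $1\le l\le h$ and $m^l\le2mt/\delta$. Proposition 3 gives
$$\delta m^l\le t+d^{l/2}\Pr[D>t].$$
Hence $\Pr[D>t]\ge\delta\gamma^l/2=\delta m^{-\beta l}/2=\Omega(t^{-\beta})$. $\square$
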